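# Worst-case sampling error of Ranked Nodes Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ranked nodes method (RNM) generates conditional probability tables from $s$ sample points per parent node. This paper determines how far the generated distributions can be from their limits as $s\to\infty$, assuming that the child node has no more states than any of its $n$ parents. The worst-case total variation error, taken over the numbers of states, the parent states, the weights and the variance, is exactly $1/s$ with the weighted mean, for every $n$. With each of the other three weight expressions, it is exactly $1-(1-1/s)^n$. If the sample points and their probabilities may be chosen freely, with one choice for all parents and parameter values, the best attainable error is $1/(2s)$ with the weighted mean and of order $\min\{1,\log(2n)/s\}$ with the other expressions.

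## 1. Introduction

In a Bayesian network, the dependence of a child node on its parent nodes is specified by a conditional probability table (CPT) [1]. When data are scarce, CPTs are elicited from experts. As the tables are often too large to be assessed element by element, they are commonly generated from a few elicited parameters [2].

The ranked nodes method (RNM) of Fenton *et al.* [3] does this for nodes with ordinal states. The expert supplies a weight expression, weights and a variance parameter. The elicitation is developed further in [4], and a recent application is reported in [5]. RNM also has a computational parameter, the sample size $s$. With $n$ parents, each generated probability is an average of $s^n$ terms, so $s$ has to be small. The default in AgenaRisk software is $s=5$ [7].

Laitila and Virtanen [6] show that the generated probabilities converge to those of a regression model as $s\to\infty$. They find experimentally that the agreement is good in typical applications. In [7], they derive an integral form of the limit, analyze the weight expression WMEAN through it, and examine finite sample sizes numerically. The convergence result in [7] comes without a rate. It therefore leaves open how large the error can be, and whether other sample points would do better.

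Related questions are studied for regular grids with $s$ points per side in the $n$-dimensional cube. For boxes anchored at a corner, the largest difference between the volume and the fraction of grid points is classical. It equals $1-(1-1/(2s))^n$ for the centered grid [8]. For half-spaces and monotone sets, counting the cells that meet the boundary gives bounds of order $n/s$ [9]. Such counting cannot remove the dependence on $n$, because for large $s$ a hyperplane can meet a fraction of order $\sqrt n/s$ of the cells [10]. Averages over half-spaces are bounded in [11] with constants that depend on $n$. Lemma 1 below shows that for half-spaces the difference is at most $1/(2s)$ in every dimension. This sharp bound appears to be new.

This paper establishes the errors in Table 1. RNM and the error are defined in Section 2, and Section 3 reduces the problem to a comparison of distribution functions. Section 4 treats WMEAN, and Section 5 treats the other weight expressions. In Section 6, it is proved that for those expressions no sampling rule avoids a logarithmic dependence on $n$, and a rule attaining this order is constructed. The lower bounds in these sections use small variances, so Section 7 considers a fixed variance. Section 8 concludes the paper.

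**Table 1.** Worst-case error when the child has no more states than any parent. A rule is applied to every parent and does not depend on the states or the elicited numerical parameters.

| Rule with $s$ points | WMEAN | WMIN, WMAX, MIXMINMAX |
|---|---|---|
| Rule of RNM | $1/s$ | $1-(1-1/s)^n$ |
| Midpoint rule | $1/(2s)$ | $1-(1-1/(2s))^n$ |
| Best rule with equal probabilities | $1/(2s)$ | order $\min\{1,n/s\}$ |
| Best rule | $1/(2s)$ | order $\min\{1,\log(2n)/s\}$ |

## 2. Ranked Nodes Method

Let the parents $X_1,\dots,X_n$ and the child $X_C$ have $m_1,\dots,m_n$ and $m_C$ states. The $k$th state of a node with $m$ states is identified with the state interval $[(k-1)/m,k/m]$. A scenario assigns a state to each parent, and the resulting state intervals are written as $[a_i,a_i+1/m_i]$.

The weight expression $f$ is one of
$$
\begin{aligned}
\mathrm{WMEAN}(z)&=\sum_i w_iz_i, && w_i\ge0,\ \textstyle\sum_i w_i=1,\\
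\mathrm{WMIN}(z)&=\min_i\frac{w_iz_i+\sum_{j\ne i}z_j}{w_i+n-1}, && w_i\ge1,\\
\mathrm{WMAX}(z)&=\max_i\frac{w_iz_i+\sum_{j\ne i}z_j}{w_i+n-1}, && w_i\ge1,\\
\mathrm{MIXMINMAX}(z)&=(1-w_{MAX})\min_i z_i+w_{MAX}\max_i z_i, && 0\le w_{MAX}\le1.
\end{aligned}
$$
Each expression is nondecreasing in every argument, and adding a constant to all arguments adds the same constant to its value. For $u\in[0,1]^n$, let
$$
\mu(u)=f(a_1+u_1/m_1,\dots,a_n+u_n/m_n).
$$
Given the variance parameter $\sigma^2>0$, let $p_k(\mu)$ be the probability of the $k$th state interval of the child under the normal distribution $\mathcal N(\mu,\sigma^2)$ truncated to $[0,1]$.

A *sampling rule* $\nu$ is a probability distribution on finitely many points of $[0,1]$. Let $Z=(Z_1,\dots,Z_n)$ have independent components with distribution $\nu$, and let $U$ be uniform on $[0,1]^n$. Define
$$
P^\nu(k)=\mathbb E\,p_k(\mu(Z)),\qquad P^\infty(k)=\mathbb E\,p_k(\mu(U)).
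$$
RNM uses the rule $R_s$, $s\ge2$, which is uniform on $\{0,\frac1{s-1},\dots,1\}$. The convergence result of [7, Section 3] states that $P^{R_s}\to P^\infty$. The midpoint rule $M_s$ is uniform on $\{\frac1{2s},\frac3{2s},\dots,1-\frac1{2s}\}$.

The error of a rule is the total variation distance
$$
\Delta(\nu)=\max_{A\subseteq\{1,\dots,m_C\}}|P^\nu(A)-P^\infty(A)|.
$$
Its worst-case error $E_f(\nu,n)$ is the supremum of $\Delta(\nu)$ over all scenarios, weights, variances and numbers of states satisfying
$$
m_C\le m_i\qquad\text{for } i=1,\dots,n. \tag{1}
$$
The main setting of [7] has all numbers of states equal. The supremum over that setting, with the common number arbitrary, is denoted by $E_f^=(\nu,n)$. Thus $E_f^=\le E_f$.

Reversing all scales exchanges WMIN and WMAX and reflects the rule about $1/2$. The specific rules used below are symmetric, and the classes of rules considered are closed under reflection. The results for WMAX therefore follow from those for WMIN.

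## 3. Connection between the error and the distribution of $\mu$

For real random variables $V$ and $V'$, let $d(V,V')=\sup_t|P(V\le t)-P(V'\le t)|$. Define
$$
\delta_r(\nu)=d\Big(\min_{i\le r}Z_i,\ \min_{i\le r}U_i\Big).
$$
As $\min_{i\le r}U_i$ has a continuous distribution function,
$$
\delta_r(\nu)\ge\tfrac12\max_zP\Big(\min_{i\le r}Z_i=z\Big). \tag{2}
$$

**Proposition 1.** *Let $\nu$ be a sampling rule.*

*(a) Under condition (1), $\Delta(\nu)\le d(\mu(Z),\mu(U))$ with every weight expression.*

*(b) Let $f=\mathrm{WMEAN}$ and $r=1$, or let $f\in\{\mathrm{WMIN},\mathrm{MIXMINMAX}\}$ and $1\le r\le n$. Then $E_f(\nu,n)\ge\delta_r(\nu)$. If $r<n$, then also $E_f^=(\nu,n)\ge\delta_r(\nu)$.*

*Proof.* (a) By the two properties of $f$ noted in Section 2, the values of $\mu(u)$ lie in an interval $J$ of length at most $\max_i1/m_i\le1/m_C$. For equal numbers of states, this is Lemma 1 of [7].

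Let $\Phi$ be the standard normal distribution function. For $0<\xi<1$, the $\xi$-quantile of the truncated normal distribution is
$$
Q(\mu,\xi)=\mu+\sigma\,\Phi^{-1}\Big((1-\xi)\Phi\big(\tfrac{-\mu}{\sigma}\big)+\xi\,\Phi\big(\tfrac{1-\mu}{\sigma}\big)\Big). \tag{3}
$$
For $\mu'>\mu$, the ratio of the corresponding densities is increasing on $[0,1]$, so $Q$ is nondecreasing in $\mu$. By Eq. (3), $Q-\mu$ is nonincreasing in $\mu$. Hence $Q(\cdot,\xi)$ varies by at most $1/m_C$ on $J$.

It follows that the state index $\lceil m_CQ(\mu,\xi)\rceil$ is nondecreasing and takes at most two values on $J$. For any set $A$ of states, the values of $\mu\in J$ for which the index lies in $A$ thus form the intersection of $J$ with a half-line. The probabilities of this set under $\mu(Z)$ and $\mu(U)$ differ by at most $d(\mu(Z),\mu(U))$. Integration over $\xi$ gives (a).

(b) Let $t\in(0,1)$ be rational and not a point of $\nu$. By the right-continuity of distribution functions, it suffices to find settings in which some set of child states has probabilities approaching $P(\min_{i\le r}Z_i<t)$ under $P^\nu$ and $P(\min_{i\le r}U_i<t)$ under $P^\infty$. Note first that if all weights equal $w$, then
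$$
\mathrm{WMIN}(z)=\alpha\min_i z_i+(1-\alpha)\frac1n\sum_iz_i,\qquad\alpha=\frac{w-1}{w+n-1}, \tag{4}
$$
and $\alpha$ can take any value in $[0,1)$.

Write $t=j/m$. Give the child $m$ states and each parent $m+1$ states. Put $X_1,\dots,X_r$ in state $j+1$ and the other parents in their highest states. Then
$$
\mu(u)=\frac{j+\min_{i\le r}u_i}{m+1}
$$
is obtained with $w_1=1$ in WMEAN, with $w_{MAX}=0$ in MIXMINMAX, and in the limit $\alpha\to1$ in Eq. (4). The last limit is taken with $\sigma$ fixed, using the continuity of $p_k$. Now $\mu(u)<j/m$ exactly when $\min_{i\le r}u_i<t$. As $\sigma\to0$, the lowest $j$ child states have the required probabilities.

Next, let $r<n$ and give every node $m$ states, where $m$ is now an arbitrary large integer. Put $X_1,\dots,X_r$ in their lowest states and the other parents in their highest states. With $\beta=(1-t)/(m-1)$, choose

- $w_1=1-\beta$ and $w_2=\beta$ in WMEAN,
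- $w_{MAX}=\beta$ in MIXMINMAX,
- $1-\alpha=\beta n/(n-r)$ in Eq. (4).

In each case, $m\mu(u)\to1-t+\min_{i\le r}u_i$ uniformly in $u$ as $m\to\infty$. With $\sigma=m^{-2}$, the lowest child state has the required limiting probabilities. $\square$

## 4. Exact worst-case error with WMEAN

In this section, it is shown that the worst-case error with WMEAN does not grow with the number of parents.

**Proposition 2.** *For all $n\ge1$ and $s\ge2$,*
$$
E_{\mathrm{WMEAN}}(R_s,n)=\frac1s,\qquad E_{\mathrm{WMEAN}}(M_s,n)=\frac1{2s}.
$$
*Every rule $\nu$ with at most $s$ points satisfies $E_{\mathrm{WMEAN}}(\nu,n)\ge1/(2s)$. For $n\ge2$, the same statements hold for $E^=_{\mathrm{WMEAN}}$.*

The proof is preceded by one lemma. Its idea is that the rounding error of a weighted sum is a scaled copy of the centered sum itself.

**Lemma 1.** *Let $c\in\mathbb R^n\setminus\{0\}$ and $\nu=M_s$. Then $d(c\cdot Z,c\cdot U)\le1/(2s)$.*

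*Proof.* Let $Y$ have the distribution of $\sum_ic_i(U_i-\frac12)$. Its density $\rho$ is symmetric. It is also log-concave, because convolution preserves log-concavity [12]. Hence $\rho$ is nonincreasing on $[0,\infty)$, and $\rho(x+y)\rho(0)\le\rho(x)\rho(y)$ for $x,y\ge0$. Integration over $y\ge0$ gives
$$
P(Y>x)\le\frac{\rho(x)}{2\rho(0)},\qquad x\ge0. \tag{5}
$$
This is an instance of the familiar increasing failure rate property of log-concave densities.

Divide $[0,1]$ into $s$ equal cells, and construct $Z_i$ as the midpoint of the cell containing $U_i$. Then $U-Z$ is independent of $Z$, and $c\cdot(U-Z)$ has the distribution of $Y/s$. Let $T$ be any real function of $Z$, and put $V=T+c\cdot(U-Z)$. Then $V$ has the density
$$
h(t)=s\,\mathbb E\,\rho\big(s(t-T)\big).
$$
Given $T=\tau$, the conditional probabilities of $T\le t$ and $V\le t$ differ in absolute value by $P(Y>s|t-\tau|)$. Applying Eq. (5) and averaging over $T$ yields
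$$
|P(T\le t)-P(V\le t)|\le\frac{h(t)}{2s\rho(0)}. \tag{6}
$$

For $T=c\cdot Z$, one has $V=c\cdot U$, whose density is a translate of $\rho$. Thus $h\le\rho(0)$ almost everywhere. The claimed bound holds for almost every $t$, and hence for every $t$ by right-continuity. $\square$

**Proof of Proposition 2**

With WMEAN, $\mu(u)$ equals a constant plus $c\cdot u$, where $c_i=w_i/m_i$. Lemma 1 and Proposition 1(a) give the upper bound for $M_s$.

The points of $R_s$ are obtained by stretching those of $M_s$ about $1/2$ by the factor $\lambda=s/(s-1)$. For $\nu=R_s$, Lemma 1 therefore gives
$$
d\Big(\sum_ic_i(Z_i-\tfrac12),\ \lambda Y\Big)\le\frac1{2s}.
$$
As $\rho$ is nonincreasing on $[0,\infty)$, every $x\ge0$ satisfies
$$
P(x/\lambda<Y\le x)\le\Big(1-\frac1\lambda\Big)P(0<Y\le x)\le\frac1{2s}.
$$
By symmetry, $d(\lambda Y,Y)\le1/(2s)$. The triangle inequality and Proposition 1(a) give the upper bound $1/s$ for $R_s$.

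Taking $t=0$ shows that $\delta_1(R_s)\ge1/s$. Any rule with at most $s$ points has a point of probability at least $1/s$, so $\delta_1(\nu)\ge1/(2s)$ by Eq. (2). All the lower bounds now follow from Proposition 1(b). $\square$

For $R_s$, three states per node already suffice to approach the worst case. Take $w_1=1$, put $X_1$ in its middle state, and let $\sigma\to0$. The probability of the middle child state tends to $1$ under $P^\infty$ and to $1-1/s$ under $P^{R_s}$.

## 5. Exact worst-case error with WMIN, WMAX and MIXMINMAX

With the other weight expressions, the worst cases correspond to anchored boxes. The resulting formulas are those known for the discrepancy of regular grids [8].

**Proposition 3.** *Let $f\in\{\mathrm{WMIN},\mathrm{WMAX},\mathrm{MIXMINMAX}\}$, $n\ge1$ and $s\ge2$. Then*
$$
E_f(R_s,n)=1-\Big(1-\frac1s\Big)^n,\qquad E_f(M_s,n)=1-\Big(1-\frac1{2s}\Big)^n.
$$
*Every rule $\nu$ with $s$ equally probable points satisfies $E_f(\nu,n)\ge\frac12[1-(1-1/s)^n]$. For $E_f^=$ and $n\ge2$, the upper bounds are unchanged, and the lower bounds hold with the exponent $n-1$.*

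*Proof.* Let $\gamma=1/s$ for $R_s$ and $\gamma=1/(2s)$ for $M_s$. In both cases, $Z_i$ can be constructed so that $P(Z_i\ge U_i)\ge1-\gamma$:

- For $R_s$, set $Z_i=0$ with probability $1/s$, independently of $U_i$. Otherwise, set $Z_i=\lceil(s-1)U_i\rceil/(s-1)$.
- For $M_s$, round $U_i$ up to the next midpoint. If there is none, set $Z_i=1/(2s)$.

Do this independently for each $i$. As $\mu$ is nondecreasing,
$$
P(\mu(Z)\le t)-P(\mu(U)\le t)\le P(Z_i<U_i\text{ for some }i)\le1-(1-\gamma)^n.
$$
The reflected construction bounds the opposite difference. Proposition 1(a) gives the upper bounds.

Taking $t=0$ for $R_s$ and $t\uparrow1/(2s)$ for $M_s$ shows that $\delta_r\ge1-(1-\gamma)^r$. For $s$ equally probable points, $\min_{i\le r}Z_i$ equals the smallest point with probability $1-(1-1/s)^r$, and Eq. (2) applies. Proposition 1(b), with $r=n$ for $E_f$ and $r=n-1$ for $E_f^=$, gives the lower bounds. $\square$

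Propositions 2 and 3 show that $E_f(M_s,n)=E_f(R_{2s},n)$ for all four weight expressions. The midpoint rule thus gives the same guarantee with $2^n$ times fewer terms.

The results also show the role of the conditions in [7, Proposition 2]. Let all nodes have $m\ge3$ states, with $X_1$ in its lowest state and the other parents in their highest states. According to that proposition, WMIN coincides with a WMEAN in this scenario if $n\le m$ or $w_1\ge(n-2)/(m-2)$. Under either condition, Proposition 2 above gives $\Delta(R_s)\le1/s$.

Without the conditions, this bound fails. Let $w_1=1$ and let the other weights tend to infinity. Then
$$
m\mu(u)\to m-1+\min\Big\{\frac{\sum_iu_i-(m-1)}n,\ u_2,\dots,u_n\Big\}.
$$
Now let $\sigma\to0$, and consider the event that the child is not in its highest state. Under $P^\infty$, its probability tends to $P(\sum_iU_i<m-1)\le(m-1)^n/n!$. Under $P^{R_s}$, the limit is at least $\frac12[1-(1-1/s)^{n-1}]$. For fixed $m$ and $s$, the difference between these bounds tends to $1/2$ as $n$ grows.

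## 6. Best possible dependence on the number of parent nodes

By Proposition 3, equally probable points require a sample size linear in $n$ for a given small error. In this section, it is shown that unequal probabilities reduce the requirement to a logarithmic one, and no further.

**Proposition 4.** *Let $n\ge1$ and $L=\lfloor\log_2n\rfloor+1$.*

*(a) If $f\in\{\mathrm{WMIN},\mathrm{WMAX},\mathrm{MIXMINMAX}\}$, every rule $\nu$ with at most $s$ points satisfies*
$$
E_f(\nu,n)\ge\frac1{8\lceil s/L\rceil}.
$$
*The same bound holds for $E_f^=(\nu,n+1)$.*

*(b) For every integer $N\ge1$, there is a rule $\nu$ with $2LN$ points such that $E_f(\nu,n)\le2/N$ for all four weight expressions.*

Take $N=\lfloor s/(2L)\rfloor$ when $s\ge2L$, and use the trivial bound $1$ otherwise. For the three expressions in (a), the best worst-case error with $s$ points is then seen to be within absolute constant factors of $\min\{1,L/s\}$.

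The rule in (b) uses a mesh refined geometrically towards the end points, a standard device in numerical integration. Divide $[0,1]$ into $2L$ *blocks*, namely $[0,2^{-L}]$, the intervals $[2^{-j-1},2^{-j}]$ for $j=1,\dots,L-1$, and their reflections about $1/2$. Divide each block into $N$ equal cells. Let $q(u)$ be the midpoint of the cell containing $u$, with shared end points assigned to the left cell. The rule is the distribution of $q(U_1)$.

The function $q$ is nondecreasing. The block containing $u$ has length at most $\max\{\min(u,1-u),2^{-L}\}$, and $2^{-L}<1/n$. Therefore,
$$
|q(u)-u|\le\frac{\min(u,1-u)+1/n}{2N}. \tag{7}
$$

Two lemmas are needed. The first extends Lemma 1 to sums with an added monotone term. Its chain argument follows Engel's continuous version of Sperner's theorem [13].

**Lemma 2.** *Let $Z$ be obtained from $U$ by rounding to the midpoints of $s\ge1$ equal cells. Let $c_1,\dots,c_n$ be positive rational numbers, and let $G$ be nondecreasing in each argument. Then*
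$$
d\big(c\cdot Z+G(Z),\ c\cdot U+G(Z)\big)\le\frac1{2s}.
$$

*Proof.* Apply Eq. (6) with $T=c\cdot Z+G(Z)$. It remains to show that the density of $V=c\cdot U+G(Z)$ is at most $\rho(0)$ almost everywhere.

Choose $\eta>0$ such that each $c_i/\eta$ is an integer. Write $c_iU_i=\eta(K_i+\Theta_i)$, where $K_i$ is an integer and $0\le\Theta_i<1$. Then $K$ is uniform on $\prod_i\{0,\dots,c_i/\eta-1\}$ and independent of $\Theta$. Let $\kappa=\mathbb E\sum_iK_i$.

By the theorem of de Bruijn *et al.* [14], this product set can be partitioned into symmetric chains. In such a chain, each step increases one coordinate by one, and the coordinate sums of the first and last elements have average $\kappa$.

Fix $\Theta$ and an integer $k\ge1$. Each step of a chain increases $V$ by at least $\eta$. Thus, a chain with $\ell$ elements has at most $\min(\ell,k)$ elements for which $V\in[t,t+k\eta)$. It has at least $\min(\ell,k)$ elements whose coordinate sum is within $k/2$ of $\kappa$. Summing over the chains and averaging over $\Theta$ gives
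$$
P(t\le V<t+k\eta)\le P\Big(\Big|\sum_iK_i-\kappa\Big|\le\frac k2\Big)\le P\Big(|Y|\le\frac{(k+n)\eta}2\Big)\le(k+n)\eta\,\rho(0).
$$
The second inequality holds because $\eta(\sum_iK_i-\kappa)$ differs from $\sum_ic_i(U_i-\frac12)$ by at most $n\eta/2$.

For $\varepsilon>0$, take $k=\lceil\varepsilon/\eta\rceil$ and let $\eta\to0$. This gives $P(t\le V<t+\varepsilon)\le\varepsilon\rho(0)$, as required. $\square$

The second lemma shows that rounding inside a minimum or a maximum has a cost independent of $n$.

**Lemma 3.** *Let $Z_i=q(U_i)$. Let $H:[0,1]^n\to\mathbb R$ be measurable and nondecreasing in each argument. Let $G(u)=\min_ig_i(u_i)$ or $G(u)=\max_ig_i(u_i)$, where each $g_i$ is nondecreasing. Then*
$$
d\big(H(U)+G(U),\ H(U)+G(Z)\big)\le\frac1N.
$$

*Proof.* Let $(\varphi,\psi)$ be either $(\mathrm{id},q)$ or $(q,\mathrm{id})$, acting on vectors componentwise. It suffices to show that for both choices and every $t$, the event
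$$
B=\{H(U)+G(\varphi(U))\le t<H(U)+G(\psi(U))\}
$$
has probability at most $1/N$.

If $G$ is a minimum, let $I$ be the smallest index minimizing $g_i(\varphi(U_i))$. If $G$ is a maximum, let $I$ be the smallest index maximizing $g_i(\psi(U_i))$. Fix $i$ and condition on all $U_j$ with $j\ne i$. The values of $U_i$ for which $I=i$ form an interval that is either empty or has an end point at $0$ or $1$. Its length $y_i$ satisfies $\mathbb Ey_i=P(I=i)$. By Eq. (7), every $v$ in this interval satisfies
$$
|q(v)-v|\le\frac{y_i+1/n}{2N}. \tag{8}
$$

Suppose that $B$ and $I=i$ both occur at two values $v<v'$ of $U_i$. Writing $H$ as a function of this coordinate alone,
$$
H(v')+g_i(\varphi(v'))\le t<H(v)+g_i(\psi(v)).
$$
As $H$ and $g_i$ are nondecreasing, $\varphi(v')<\psi(v)$. Hence $v'<q(v)$ or $q(v')<v$. In either case, $v'-v$ is at most the right-hand side of Eq. (8).

This bounds the diameter of the set of such values, and therefore also its conditional probability. Consequently,
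$$
P(B)=\sum_{i=1}^nP(B,\ I=i)\le\sum_{i=1}^n\frac{P(I=i)+1/n}{2N}=\frac1N.\qquad\square
$$

**Proof of Proposition 4**

(a) As the bound is nonincreasing in $s$, it may be assumed that $\nu$ has exactly $s$ points $z_1<\dots<z_s$. Put $S_0=1$ and $S_j=P(Z_1>z_j)$, so that $S_s=0$. Then
$$
P\Big(\min_{i\le r}Z_i=z_j\Big)=S_{j-1}^r-S_j^r.
$$
Consider the $L$ values $r=1,2,4,\dots,2^{L-1}$, all of which are at most $n$. The corresponding sets
$$
\{j:\ \tfrac14<S_j^r<\tfrac12\}\subseteq\{1,\dots,s-1\}
$$
are pairwise disjoint, because $S_j^r<\frac12$ implies $S_j^{2r}<\frac14$. One of them thus has at most $\lfloor(s-1)/L\rfloor=\lceil s/L\rceil-1$ elements.

For this $r$, the numbers $S_j^r$ divide $(\frac14,\frac12)$ into at most $\lceil s/L\rceil$ intervals. Hence $S_{j-1}^r-S_j^r\ge1/(4\lceil s/L\rceil)$ for some $j$. Eq. (2) and Proposition 1(b) give both assertions.

(b) Let $Z_i=q(U_i)$. By Proposition 1(a), it suffices to prove that $d(\mu(Z),\mu(U))\le2/N$.

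*WMEAN.* Condition on the blocks containing $U_1,\dots,U_n$, and rescale each block to $[0,1]$. The rule then becomes $M_N$ in every coordinate. Lemma 1 gives the bound $1/(2N)$ conditionally, and hence unconditionally.

*MIXMINMAX.* Write $\mu=G_1+G_2$, where $G_1$ is the minimum term and $G_2$ the maximum term. Apply Lemma 3 first with $H=G_2$ and $G=G_1$, and then with $H(u)=G_1(q(u))$ and $G=G_2$. The triangle inequality gives $2/N$.

*WMIN.* Fix $t$, and define
$$
G(u)=\min_i\,(w_i-1)\Big(a_i+\frac{u_i}{m_i}-t\Big),\qquad t'=nt-\sum_ia_i.
$$
Clearing the denominators in WMIN shows that
$$
\mu(u)\le t\iff\sum_i\frac{u_i}{m_i}+G(u)\le t'.
$$
By Lemma 3, replacing $G(U)$ with $G(Z)$ changes the probability of this event by at most $1/N$.

Next, condition on the blocks and rescale them as above. The coefficient of the $i$th variable in the sum becomes its block length divided by $m_i$, which is positive and rational. By Lemma 2 with $s=N$, replacing $U$ with $Z$ in the sum changes the probability by at most $1/(2N)$. The total change is at most $3/(2N)$. The case of WMAX follows by reflection. $\square$

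## 7. Error with a fixed variance parameter

Large errors are not confined to the limit $\sigma\to0$. Let four parents and the child have three states each, with all parents in the middle state. Use MIXMINMAX with $w_{MAX}=0$. Take $s=5$ and $\sigma^2=5\cdot10^{-4}$, which are the default sample size and the default lower bound of the variance in AgenaRisk [7].

With $y=\min_iu_i$, the probability of the lowest child state is $\Phi(-y/(3\sigma))$, apart from a truncation effect of at most $2\Phi(-1/(3\sigma))<10^{-40}$. Under $R_5$, the event $y=0$ has probability $1-0.8^4=0.5904$. Under the uniform distribution, $y$ has density at most $4$, so the expectation of $\Phi(-y/(3\sigma))$ is at most $12\sigma/\sqrt{2\pi}<0.1071$. Therefore,
$$
P^{R_5}(1)>0.295,\qquad P^\infty(1)<0.108.
$$

The next proposition bounds the error for any given variance. It also shows that no fixed variance removes the order $1/s$ from the error of RNM.

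**Proposition 5.** *Let $\sigma^2>0$ and $m=\min_im_i$.*

*(a) With every weight expression, $\Delta(R_s)\le1/(2sm\sigma)$.*

*(b) With WMEAN, $\Delta(M_s)\le1/(24s^2m^2\sigma^2)$.*

*(c) Let all nodes have three states, let $X_1$ be in its middle state, and use WMEAN with $w_1=1$. Then $s\Delta(R_s)$ tends to a positive limit as $s\to\infty$.*

*Proof.* Let $\chi$ have the truncated normal distribution with parameter $\mu$. Its mean has derivative $\operatorname{Var}(\chi)/\sigma^2$ with respect to $\mu$. By Eq. (3), $\mathbb E\chi-\mu$ is nonincreasing, so $\operatorname{Var}(\chi)\le\sigma^2$.

Let $\mathbf 1_A$ indicate that $\chi$ lies in a given union of state intervals, and put $g(\mu)=\mathbb E\mathbf 1_A$. Differentiation gives
$$
|g'|=\frac{|\operatorname{Cov}(\mathbf 1_A,\chi)|}{\sigma^2}\le\frac1{2\sigma},\qquad
|g''|=\frac{\big|\mathbb E[\mathbf 1_A(\chi-\mathbb E\chi)^2]-g\operatorname{Var}(\chi)\big|}{\sigma^4}\le\frac1{\sigma^2}.
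$$

(a) Set $Z_i=j/(s-1)$ when $U_i\in[j/s,(j+1)/s)$. Then $|Z_i-U_i|\le1/s$, and hence $|\mu(Z)-\mu(U)|\le1/(sm)$. The bound on $g'$ gives the claim.

(b) With midpoint rounding, $\mu(U)-\mu(Z)$ is independent of $Z$, has mean zero, and has variance $\sum_iw_i^2/(12s^2m_i^2)\le1/(12s^2m^2)$. Taylor's formula and the bound on $g''$ give the claim.

(c) Put $\theta=(\mu-\frac12)/\sigma^2$. Then
$$
\frac{1-p_2(\mu)}{p_2(\mu)}=\frac{\int_{1/6}^{1/2}\cosh(\theta x)\,e^{-x^2/(2\sigma^2)}dx}{\int_0^{1/6}\cosh(\theta x)\,e^{-x^2/(2\sigma^2)}dx}.
$$
The ratio $\cosh(\theta x)/\cosh(\theta/6)$ strictly increases with $|\theta|$ if $x>1/6$, and strictly decreases if $0\le x<1/6$. Dividing both integrals by $\cosh(\theta/6)$ thus shows that $p_2$ strictly decreases with $|\mu-\frac12|$. The smooth function $b(u)=p_2((1+u)/3)$ therefore satisfies $b(0)=b(1)<\int_0^1b$.

The error estimate of the trapezoidal rule now gives
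$$
P^{R_s}(2)=\Big(1-\frac1s\Big)\int_0^1b+\frac{b(0)}s+O(s^{-2}).
$$
By symmetry, the two outer states are equally probable under both $P^{R_s}$ and $P^\infty$. Hence $s\Delta(R_s)\to\int_0^1b-b(0)>0$. $\square$

## 8. Conclusion

This paper determined the exact worst-case rate in the convergence result of RNM when the child has no more states than any parent. With WMEAN, another sampling rule can improve the rate by a factor of two and no more. With the other weight expressions, the sample size needed for a given small worst-case error grows linearly with the number of parents. Unequal sampling probabilities reduce this growth to logarithmic, which is the best possible order. For implementations, the simplest consequence is that $s$ midpoints give the same worst-case guarantee as $2s$ of the present sample points.

The lower bounds concern one rule applied to all parents and parameter values. They do not cover rules adapted to the states, weights or variance, or point sets without a product structure. The optimal constant in Proposition 4 remains open. So does the exact value of $E_f^=$ in Proposition 3, which is located here between the formulas with exponents $n-1$ and $n$.
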